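\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf The sharp Markov inequality for random sums with a unimodal number of terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_N=Y_1+\cdots+Y_N$, where the $Y_i$ are independent nonnegative random variables with means at most $1$, and $N$ is independent of them. For every unimodal law of $N$ and every threshold $t$, we find the minimum of $P(S_N<t)$ over all such summands. For constant $N$, this is the equal-means case of Samuels' conjecture, recently proved by Ling. For $t\geq1$, we show that the minimum equals $E[(1-1/t)^N]$ whenever this number is at least $1/2$, and that $1/2$ cannot be lowered. Thus the generating function of $N$ gives the worst-case quantile of $S_N$ at every level from the median upwards, also among identically distributed summands. If $N$ is negative binomial with shape $r>0$ and the summands have a common mean, we obtain the sharp bound $P(S_N\leq E[S_N])\geq(r/(r+1))^r$, which for constant summands is a theorem of Guo, Tao and Hu. We also prove Feige's inequality for a log-concave number of terms.
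\end{abstract}

\section{Introduction and main results}

Among the binomial laws with $n\geq2$ trials and an integer mean, the probability of not exceeding the mean is least when the mean is the integer nearest to $2n/3$. This was conjectured by Chv\'atal and established in \cite{Ja21,BPR23,Su21}. It has led to a search for the best lower bound on $P(X\leq E[X])$, and more generally on $P(X\leq\kappa E[X])$, in other families of distributions; see, e.g., \cite{LXH23,HLZZ23}.

For $r>0$ and $0<p\leq1$, write $NB(r,p)$ for a negative binomial variable, with masses $\binom{r+n-1}{n}p^r(1-p)^n$, $n\geq0$. Answering a question recorded in \cite{LXH23}, Guo, Tao and Hu \cite{GTH23} showed that
\begin{equation}\label{GTH}
\inf_{0<p\leq1}P\left(NB(r,p)\leq\frac{r(1-p)}{p}\right)=\left(\frac r{r+1}\right)^r.
\end{equation}

In risk theory, a negative binomial variable usually counts claims, and one wants to control their total amount. This suggests asking whether (\ref{GTH}) survives when each counted item has an arbitrary nonnegative size, and what replaces it for other counts and other thresholds.

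Let $N$ take values in $\{0,1,2,\ldots\}$, and put $\pi_n:=P(N=n)$ and $G(s):=E[s^N]$, with $0^0=1$. Let $\mathcal Y$ be the class of sequences $(Y_i)_{i\geq1}$, independent of $N$, of independent nonnegative random variables with $E[Y_i]\leq1$. Any other common bound on the means reduces to this one by scaling. With $S_n:=Y_1+\cdots+Y_n$ and $S_0:=0$, the problem is to find
$$
m(t):=\inf_{(Y_i)\in\mathcal Y}P(S_N<t).
$$
In other words, $P(S_N\geq t)\leq1-m(t)$ is the best possible form of Markov's inequality for $S_N$. Taking $Y_i\equiv1$ shows that $m(t)=\pi_0$ for $0<t\leq1$.

When $N$ is a constant $n$, the problem goes back to the 1960s and was solved only in 2026.

\begin{itemize}
\item Samuels \cite{Sa66} conjectured the answer for arbitrary given means. For equal means and $t>n$, it reads $m(t)=\min_{0\leq j<n}(1-\frac1{t-j})^{n-j}$.

\item Feige \cite{Fe06} proved that $m(n+1)\geq1/13$ and conjectured the constant $1/e$.

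\item Nie and Wei \cite{NW26} settled the case $t=n+1$, and Fu et al.\ \cite{FHW26} the range $t\geq n+1$, both using a theorem of Vlassis and Thomas \cite{VT26}. Strack and Westermann \cite{SW26} treated $t\geq2n+1$ by another method.

\item Ling \cite{Li26} proved Samuels' conjecture in full. Han and Nie \cite{HN26} refined his result by taking $E[S_n\mid S_n<t]$ into account.
\end{itemize}

For random $N$, conditioning on $N=n$ and applying these results does not give the sharp bound. The worst summands depend on $n$, and for $n\geq t$ the conditional bound is zero. For example, if $N$ is Poisson with a large mean $t$, conditioning gives about $1/(2e)$, whereas we shall see that $m(t)=1/e$.

We call $N$ \emph{unimodal} if $\pi_0\leq\cdots\leq\pi_M\geq\pi_{M+1}\geq\cdots$ for some $M\geq0$. Constant, binomial, Poisson, negative binomial and hypergeometric counts are unimodal. So is every mixed Poisson count with a unimodal mixing density \cite{Ho70}. Our main result solves the problem for all unimodal counts, with no moment assumption on $N$. We write $x^+:=\max\{x,0\}$.

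\begin{thm}\label{thm1}
Let $N$ be unimodal and $t\geq1$. Then
\begin{equation}\label{main}
m(t)=\min\left\{\min_{0\leq j\leq t-1}E\left[\left(1-\frac1{t-j}\right)^{(N-j)^+}\right],\ \ E\left[\min\{1,(t-N)^+\}\right]\right\},
\end{equation}
where $j$ runs over the integers. The infimum is attained by summands of mean $1$, each taking at most two values.
\end{thm}

The term with index $j$ comes from Samuels' construction: the first $j$ summands equal $1$, and the others take the values $0$ and $t-j$. The last term is needed only if $t$ is not an integer.

For $j=0$, the summands are identically distributed, with
\begin{equation}\label{bold}
P(Y_i=t)=\frac1t,\qquad P(Y_i=0)=1-\frac1t,
\end{equation}
and $P(S_N<t)=G(1-1/t)$. The next two theorems give ranges in which this choice is the worst one. In these ranges they also solve the problem for compound distributions, that is, for identically distributed summands.

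\begin{thm}\label{thm2}
Let $N$ be unimodal and $t\geq1$. If $G(1-1/t)\geq1/2$, then
\begin{equation}\label{pgf}
m(t)=G\left(1-\frac1t\right).
\end{equation}
The statement becomes false if $1/2$ is replaced by any smaller constant.
\end{thm}

\begin{thm}\label{thm3}
Let $N$ be unimodal and $t\geq1$. Then (\ref{pgf}) holds if, for some $K\geq0$,
\begin{equation}\label{katz}
n(\pi_n-\pi_{n-1})\leq K(t-n)\pi_{n-1},\qquad n\geq1.
\end{equation}
In particular, for $t\geq1$, it holds in each of the following cases:
\begin{itemize}
\item[(i)] $N$ is Poisson with mean $\lambda$, and $t\geq\lambda$;
\item[(ii)] $N$ is binomial with $l$ trials and success probability $p<1$, and $t\geq(l+1)p$;
\item[(iii)] $N=NB(r,p)$, and $t\geq(r-1)(1-p)/p$.
\end{itemize}
\end{thm}

We give three consequences. The first concerns the quantile, or Value-at-Risk, $\mathrm{VaR}_\beta(X):=\inf\{x:P(X\leq x)\geq\beta\}$. If $0<\beta\leq\pi_0$, then $\mathrm{VaR}_\beta(S_N)=0$ for all summands.

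\begin{cor}\label{cor1}
Let $N$ be unimodal, $1/2\leq\beta<1$ and $\beta>\pi_0$. Then
$$
\sup_{(Y_i)\in\mathcal Y}\mathrm{VaR}_\beta(S_N)=\frac1{1-G^{-1}(\beta)}.
$$
The supremum over identically distributed summands is the same.
\end{cor}

\begin{cor}\label{cor2}
Let $r>0$, $\kappa>0$ and $N=NB(r,p)$. The identity
\begin{equation}\label{NB}
\inf_{0<p\leq1}\ \inf_{(Y_i)\in\mathcal Y,\ E[Y_i]=1}P\big(S_N\leq\kappa E[S_N]\big)=\left(\frac{\kappa r}{\kappa r+1}\right)^r
\end{equation}
holds if and only if $\kappa\geq1-1/r$. In that case the infimum is already approached with $Y_i\equiv1$.
\end{cor}

Taking $\kappa=1$ and $Y_i\equiv1$ recovers (\ref{GTH}). For the last consequence, recall that an integer-valued variable is \emph{log-concave} if its support is an interval of integers and its masses satisfy $\pi_n^2\geq\pi_{n-1}\pi_{n+1}$.

\begin{cor}\label{cor3}
If $N$ is log-concave and $(Y_i)\in\mathcal Y$, then $P(S_N<E[N]+1)\geq1/e$. The constant is best possible.
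\end{cor}

For constant $N$, this is Feige's conjectured inequality. For constant summands, it is a theorem of Alqasem et al.\ \cite{AAMM24}, which we use in the proof.

\begin{rem}
Unimodality cannot be omitted from Theorem \ref{thm1}. If $t=2$ and $\pi_1=\pi_3=1/2$, the right side of (\ref{main}) is $5/16$. However, $P(S_N<2)=1/4$ when $Y_1$ is uniform on $\{0,2\}$ and $Y_2=Y_3=1$.

For identically distributed summands outside the ranges of Theorems \ref{thm2} and \ref{thm3}, we claim (\ref{main}) only as a lower bound.
\end{rem}

\section{Proof of Theorem \ref{thm1}}

We compare an arbitrary sequence of summands with a family of sequences indexed by a jump size $c$. A fixed-$n$ estimate selects a size $c_n$ for each $n$. The main step, Lemma \ref{lem-merge}, shows that under unimodal weights nothing is gained by letting $c_n$ vary.

Fix $t\geq1$. For $c\in[1,t]$, put
$$
\rho:=1-\frac1c,\qquad k:=\lceil t-c\rceil,\qquad b:=t-k\in(c-1,c],
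$$
and define, for $n\geq0$,
\begin{equation}\label{def}
v_n(c):=\max_{0\leq j\leq n}(t-j)\rho^{n-j},\quad h_n(c):=v_n(c)-v_{n+1}(c),\quad g(c):=\sum_{n\geq0}\pi_nh_n(c).
\end{equation}
Indices $j>t$ may be dropped from the maximum. Hence $v_n$ is continuous and nondecreasing in $c$, and $v_n(1)=(t-n)^+$. Since
$$
(t-j-1)\rho^{n-j-1}-(t-j)\rho^{n-j}=\rho^{n-j-1}\left(\frac{t-j}c-1\right),
$$
the maximum is attained at $j=\min\{n,k\}$. Therefore
\begin{equation}\label{explicit}
v_n(c)=\begin{cases}t-n,&n\leq k,\\ b\rho^{n-k},&n\geq k,\end{cases}
\qquad
h_n(c)=\min\left\{1,\frac{v_n(c)}c\right\}=\begin{cases}1,&n<k,\\ \frac bc\rho^{n-k},&n\geq k.\end{cases}
\end{equation}
In particular, $g$ is continuous, $g(t)=G(1-1/t)$, and
\begin{equation}\label{ratio}
h_{n+1}(c)\geq\rho h_n(c),\quad\mbox{with equality if }h_n(c)<1.
\end{equation}

The sequences in our first lemma interpolate between those of Samuels. They occur among the equality cases in \cite{HN26}.

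\begin{lem}\label{lem-attain}
For each $c\in[1,t]$, there are independent nonnegative variables $Y_i$ of mean $1$, each taking at most two values, such that $P(S_n<t)=h_n(c)$ for all $n\geq0$.
\end{lem}

\begin{proof}
If $k=0$, then $c=t$ and we use (\ref{bold}). Let $k\geq1$. Take $Y_i=1$ for $i<k$. Let $Y_k=b+1-c$ with probability $b/c$, and $Y_k=b+1$ otherwise. For $i>k$, let $Y_i=c$ with probability $1/c$, and $Y_i=0$ otherwise. All means are $1$, and $S_k$ equals $t-c$ with probability $b/c$ and $t$ otherwise. The claim follows from (\ref{explicit}).
\end{proof}

For $t>n$, the next lemma follows from the inequality of Han and Nie \cite[Corollary 1.4]{HN26}. We need it for all $n$, so we include a proof. The choice of a coordinate through a conditional covariance is Ling's idea \cite[Claim 3.2]{Li26}.

\begin{lem}\label{lem-fixed}
Let $Y_1,\ldots,Y_n$ be independent nonnegative variables of mean $1$, each taking at most two values, and let $1\leq c\leq t$. If $P(S_n<t)>0$ and $E[t-S_n\mid S_n<t]\geq c$, then
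$$
E[(t-S_n)^+]\geq\max_{0\leq j\leq n}(t-j)\rho^{n-j}=v_n(c).
$$
\end{lem}

\begin{proof}
We fix $c$ and use induction on $n$, for all $t\geq c$ at once. If $n\leq k$, and in particular if $n=0$, then $v_n(c)=t-n$ and Jensen's inequality applies. Suppose that $n>k$.

Let $x_i\leq1\leq y_i$ be the smallest and largest values of $Y_i$, and let $Q:=P(\,\cdot\mid S_n<t)$. Each event $F_i:=\{Y_i=x_i\}$ has positive $Q$-probability, because $\sum_ix_i<t$. Moreover,
$$
0\leq\mathrm{Var}_Q(S_n)=-\sum_{i=1}^n(y_i-x_i)\,\mathrm{Cov}_Q(S_n,\mathbf 1_{F_i}).
$$
The $i$-th covariance vanishes if $x_i=y_i$. So at least one of the covariances is nonpositive, and for this index $i$ we have $E_Q[S_n\mid F_i]\leq E_Q[S_n]$. Put $x:=x_i$, $t':=t-x$ and $S':=S_n-Y_i$. By independence,
\begin{equation}\label{delete}
E[t'-S'\mid S'<t']=E_Q[t-S_n\mid F_i]\geq c.
\end{equation}
In particular $t'\geq c$, and the induction hypothesis applies to $S'$ and $t'$.

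We use the elementary inequality
\begin{equation}\label{tangent}
(a-z)^+\geq a^+-z\mathbf 1_{\{a>0\}}
\end{equation}
with $a=t'-S'$ and $z=Y_i-x$. Together with (\ref{delete}), it gives, for $0\leq j\leq n-1$,
\begin{align*}
E[(t-S_n)^+]&\geq E[(t'-S')^+]-(1-x)P(S'<t')\\
&\geq\frac{c-1+x}c\,E[(t'-S')^+]\ \geq\ \frac{c-1+x}c\,(t-x-j)\rho^{n-1-j}.
\end{align*}
Put $x_*:=b-c+1$. If $x\leq x_*$, take $j=k$ and note that
$$
(c-1+x)(b-x)=(c-1)b+x(x_*-x)\geq(c-1)b.
$$
If $x>x_*$, then $k\geq1$, since $k=0$ would give $x_*=1$. Take $j=k-1$ and note that
$$
(c-1+x)(b+1-x)=cb+(1-x)(x-x_*)\geq cb.
$$
In both cases, $E[(t-S_n)^+]\geq b\rho^{n-k}=v_n(c)$.
\end{proof}

The next proof merges neighbouring blocks, in the spirit of the pool-adjacent-violators algorithm \cite{ABERS55}.

\begin{lem}\label{lem-merge}
Let $0\leq w_0\leq\cdots\leq w_M\geq\cdots\geq w_L\geq0$, and let $c_0,\ldots,c_{L+1}\in[1,t]$. Then
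$$
J:=\sum_{n=0}^Lw_n\Big[v_n(c_n)-v_{n+1}\big(\min\{c_n,c_{n+1}\}\big)\Big]\geq\min_{1\leq c\leq t}\sum_{n=0}^Lw_nh_n(c).
$$
\end{lem}

\begin{proof}
{\it Step 1. Reduction to a nonincreasing sequence $(c_n)$.} By (\ref{ratio}), we have the following crossing property:
\begin{equation}\label{cross}
c<c'\ \mbox{ and }\ h_i(c)<h_i(c')\quad\Longrightarrow\quad h_n(c)\leq h_n(c')\ \mbox{ for all }n\geq i.
\end{equation}
Indeed, $h_i(c)<1$, so $h_n(c)=(1-1/c)^{n-i}h_i(c)$, while $h_n(c')\geq(1-1/c')^{n-i}h_i(c')$.

Since $v_{n+1}$ is nondecreasing, $J=J_1+J_2$, where
$$
J_1:=\sum_{n=0}^Lw_nh_n(c_n),\qquad J_2:=\sum_{n=0}^Lw_n\big(v_{n+1}(c_n)-v_{n+1}(c_{n+1})\big)^+.
$$
Split $\{0,\ldots,L+1\}$ into maximal blocks of consecutive indices on which $c_n$ is constant. Suppose that a block $I$ with value $c$ is immediately followed by a block $I'$ with value $c'>c$.

If $h_i(c')\leq h_i(c)$ for all $i\in I$, raise the value on $I$ to $c'$. Then $J_1$ does not increase. The only term of $J_2$ that can change is that of the step entering $I$, and it does not increase.

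Otherwise, (\ref{cross}) gives $h_n(c)\leq h_n(c')$ for all $n\in I'$. Lower the value on $I'$ to $c$. Again $J_1$ does not increase. The only term of $J_2$ that can change is that of the step leaving $I'$, and it does not increase.

Each operation reduces the number of blocks. After finitely many of them, $(c_n)$ is nonincreasing and $J$ has not increased.

{\it Step 2. Reduction to a constant sequence.} Let $(c_n)$ be nonincreasing, and put $w_{-1}=w_{L+1}=0$. Summation by parts gives
$$
J=\sum_{n=0}^{L+1}(w_n-w_{n-1})v_n(c_n).
$$
For $n\leq M$, we have $w_n\geq w_{n-1}$ and $c_n\geq c_M$. For $n>M$, both inequalities are reversed. Hence
\[
J\geq\sum_{n=0}^{L+1}(w_n-w_{n-1})v_n(c_M)=\sum_{n=0}^Lw_nh_n(c_M).\qedhere
\]
\end{proof}

\begin{lem}\label{lem-end}
If $N$ is unimodal, then $\min_{1\leq c\leq t}g(c)$ equals the right side of (\ref{main}).
\end{lem}

\begin{proof}
By (\ref{explicit}), the terms in (\ref{main}) are $g(t-j)$ and $g(1)$. The case $t=1$ is therefore trivial. For $t>1$, the interval $[1,t]$ is the union of the intervals
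$$
I_k:=[\max\{1,b\},\,b+1],\qquad b=t-k,\quad 1\leq k<t.
$$
By (\ref{explicit}), and by continuity at $c=b+1$, we have on $I_k$
\begin{equation}\label{segment}
g(c)=P(N<k)+bA_k(\rho),
\end{equation}
where
\begin{equation}\label{A}
A_k(\rho):=(1-\rho)\sum_{i\geq1}\pi_{k+i-1}\rho^{i-1}=\pi_k+\sum_{i\geq1}(\pi_{k+i}-\pi_{k+i-1})\rho^i.
\end{equation}
Let $i_0:=(M-k)^+$. The coefficients in the last sum are nonnegative for $i\leq i_0$ and nonpositive for $i>i_0$. So $\rho^{-i_0}A_k'(\rho)$ is nonincreasing on $(0,1)$, and $A_k'$ can change sign only from positive to negative. Thus the minimum of $g$ on $I_k$ is attained at an endpoint.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
By Lemmas \ref{lem-attain} and \ref{lem-end}, it suffices to prove that $P(S_N<t)\geq\min g$ for all $(Y_i)\in\mathcal Y$. We show that, for every $L\geq0$,
\begin{equation}\label{truncated}
\sum_{n=0}^L\pi_nP(S_n<t)\geq\min_{1\leq c\leq t}\sum_{n=0}^L\pi_nh_n(c).
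\end{equation}
The right side is at least $\min g-P(N>L)$, so letting $L\to\infty$ will finish the proof.

Replacing $Y_i$ by $Y_i+1-E[Y_i]$ does not increase the left side of (\ref{truncated}), so we may assume that all means are $1$. Every law on $[0,\infty)$ with mean $1$ is a mixture of laws on $[0,\infty)$ with mean $1$ and at most two support points; see, e.g., \cite[Proposition 2.3]{Li26}. The left side of (\ref{truncated}) is the expectation of a bounded function of $Y_1,\ldots,Y_L$. By Fubini's theorem, we may therefore assume that each $Y_i$ takes at most two values.

Put $H_n:=P(S_n<t)$ and $u_n:=E[(t-S_n)^+]$. By (\ref{tangent}) and independence,
\begin{equation}\label{first}
H_n\geq u_n-u_{n+1}.
\end{equation}
By Jensen's inequality, $u_n\geq(t-n)^+=v_n(1)$. So we can define
$$
c_n:=\max\{c\in[1,t]:v_n(c)\leq u_n\}.
$$
We claim that
\begin{equation}\label{second}
H_n\geq h_n(c_n).
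\end{equation}
If $H_n=0$, then $u_n=0$, so $v_n(c_n)=h_n(c_n)=0$. Otherwise, let $R:=u_n/H_n\in(0,t]$. If $R\geq1$, Lemma \ref{lem-fixed} gives $v_n(R)\leq u_n$, so $R\leq c_n$. If $R<1$, then $R\leq c_n$ trivially. Hence $H_n=u_n/R\geq v_n(c_n)/c_n\geq h_n(c_n)$, which proves (\ref{second}).

It follows that, for all $n\geq0$,
\begin{equation}\label{combined}
H_n\geq v_n(c_n)-v_{n+1}\big(\min\{c_n,c_{n+1}\}\big).
\end{equation}
Indeed, if $c_{n+1}\geq c_n$, this is (\ref{second}). If $c_{n+1}<c_n$, then $c_{n+1}<t$, so $v_{n+1}(c_{n+1})=u_{n+1}$ by continuity. In that case (\ref{combined}) follows from (\ref{first}) and $u_n\geq v_n(c_n)$.

Multiply (\ref{combined}) by $\pi_n$ and sum over $n\leq L$. Since $\pi_0,\ldots,\pi_L$ is unimodal, Lemma \ref{lem-merge} gives (\ref{truncated}).
\end{proof}

\section{Proof of Theorem \ref{thm2}}

By Section 2, $m(t)=\min g$. So (\ref{pgf}) amounts to $g(c)\geq g(t)$ for $1\leq c<t$. Fix such a $c$, and keep the notation $\rho,k,b$; here $k\geq1$. Put $q:=1-1/t$, $h_n:=h_n(c)$, and
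$$
D_n:=\sum_{i=0}^{n-1}(h_i-q^i)=tq^n-v_n(c),\qquad
C_n:=\sum_{i=0}^{n-1}\left(q^i-\frac12\right)=t(1-q^n)-\frac n2.
$$
We have $D_n=v_n(t)-v_n(c)\geq0$. The sequence $(C_n)$ is strictly concave, with $C_0=0$ and $C_1=1/2$.

\begin{lem}\label{lem-ratio}
The ratio $D_n/C_n$ is nondecreasing on the interval $\{n\geq1:C_n>0\}$.
\end{lem}

\begin{proof}
Put $\gamma_n:=th_n-v_n(c)$. By (\ref{explicit}), $\gamma_n=\min\{n,t-c\}\,h_n\geq0$. Direct calculation gives
\begin{equation}\label{rec}
D_{n+1}=qD_n+\frac{\gamma_n}t,\qquad C_{n+1}=qC_n+\frac{t-n}{2t}.
\end{equation}
Hence $D_{n+1}C_n\geq D_nC_{n+1}$ is equivalent to
\begin{equation}\label{goal}
2\gamma_nC_n\geq(t-n)D_n.
\end{equation}
This is clear if $n\geq t$ and $C_n>0$. Let $1\leq n<t$ and $d:=t-n>0$. Then (\ref{goal}) follows from the three estimates
\begin{equation}\label{three}
2C_n\geq\frac{n(d+1)}t,\qquad\gamma_n\geq\frac d{d+1}\gamma_{n-1},\qquad n\gamma_{n-1}\geq tD_n.
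\end{equation}
The first is obtained by summing $q^i\geq1-i/t$. For the other two, we distinguish two cases.

{\it Case 1: $n\leq k$.} Here $c<d+1$, $h_{n-1}=1$ and $h_n=\min\{1,d/c\}\geq d/(d+1)$. This gives the second estimate. Also $\gamma_i=i$ for $i<n$, so by (\ref{rec}), $tD_n=\sum_{i<n}q^{n-1-i}\gamma_i\leq n\gamma_{n-1}$.

{\it Case 2: $n>k$.} Here $c\geq d+1$, so $h_n/h_{n-1}=1-1/c\geq d/(d+1)$. This gives the second estimate. Moreover,
$$
tD_n=t(t-1)q^{n-1}-t(c-1)h_{n-1},\qquad n\gamma_{n-1}=(t-d)(t-c)h_{n-1}.
$$
So the third estimate is equivalent to
\begin{equation}\label{last}
\frac{q^{n-1}}{h_{n-1}}\leq1-\frac{d(t-c)}{t(t-1)}.
\end{equation}
Since $0\leq c-b<1$, Bernoulli's inequality gives $b/c\geq\rho^{c-b}$. Hence $h_{n-1}\geq\rho^{c-1-d}$. The function $s\mapsto(1-1/s)^{s-1}$ decreases on $(1,\infty)$, so $q^{t-1}\leq\rho^{c-1}$. Put $\eta:=1-\rho/q=\frac{t-c}{c(t-1)}$. Then
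$$
\frac{q^{n-1}}{h_{n-1}}\leq\frac{q^{t-1-d}}{\rho^{c-1-d}}\leq(1-\eta)^d\leq e^{-d\eta}\leq1-\frac{d\eta}{1+d\eta}.
$$
As $d\leq t-1$, we have $1+d\eta\leq t/c$. Thus the last expression is at most $1-d\eta c/t$, which is the right side of (\ref{last}).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Assume that $g(t)=G(1-1/t)\geq1/2$. Put $a_n:=\pi_{n-1}-\pi_n$ for $n\geq0$, with $\pi_{-1}:=0$. Then $a_n\leq0$ for $n\leq M$, $a_n\geq0$ for $n>M$, and $\sum_na_n=0$. Since $(\pi_n)$ is summable and eventually nonincreasing, $n\pi_n\to0$. Also $0\leq D_n\leq t$ and $|C_n|\leq n/2$. Summation by parts therefore gives
\begin{equation}\label{abel}
g(c)-g(t)=\sum_{n\geq0}a_nD_n,\qquad g(t)-\frac12=\sum_{n\geq0}a_nC_n.
\end{equation}
If $M=0$, the first sum is nonnegative because $D_0=0$. Let $M\geq1$.

Suppose that $C_M\leq0$. By concavity, $C_n\geq C_M$ for $n\leq M$, and $C_n<C_M$ for $n>M$. Since $\sum_{n>M}a_n=\pi_M>0$, we get
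$$
g(t)-\frac12=\sum_{n\geq0}a_n(C_n-C_M)<0,
$$
contrary to the assumption. Hence $C_M>0$.

Let $\theta:=D_M/C_M\geq0$. By Lemma \ref{lem-ratio}, $D_n-\theta C_n\leq0$ for $n\leq M$. For $n>M$, we have $D_n-\theta C_n\geq0$: this follows from the lemma if $C_n>0$, and is trivial otherwise. Thus $a_n(D_n-\theta C_n)\geq0$ for all $n$, and (\ref{abel}) yields
$$
g(c)-g(t)\geq\theta\left(g(t)-\frac12\right)\geq0.
$$
This proves (\ref{pgf}).

To see that $1/2$ is optimal, let $0<\varepsilon<1/4$ and $t=2$, and take $\pi_0=\pi_1=1/4-\varepsilon$ and $\pi_2=1/2+2\varepsilon$. Then $G(1/2)=1/2-\varepsilon$, whereas $Y_i\equiv1$ gives $P(S_N<2)=1/2-2\varepsilon$.
\end{proof}

\section{Proofs of Theorem \ref{thm3} and the corollaries}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
By Theorem \ref{thm1}, it suffices to show that, on each interval $I_k$ from the proof of Lemma \ref{lem-end}, the value of $g$ at the left endpoint is at least its value at the right endpoint. Let $b=t-k>0$, $\rho_0:=(1-1/b)^+$, $\rho_1:=b/(b+1)$ and $\delta_i:=\rho_1^i-\rho_0^i\geq0$. By (\ref{segment}), we must show that $\Delta:=A_k(\rho_0)-A_k(\rho_1)\geq0$. From (\ref{A}) and (\ref{katz}),
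\begin{equation}\label{Delta}
\Delta=\sum_{i\geq1}(\pi_{k+i-1}-\pi_{k+i})\delta_i\geq K\sum_{i\geq1}\pi_{k+i-1}\frac{i-b}{k+i}\,\delta_i.
\end{equation}
If $b\leq1$, all terms are nonnegative. Let $b>1$. Since $t=k+b$,
$$
\frac{i-b}{k+i}-\frac{b(i-b)}{ti}=\frac{k(i-b)^2}{ti(k+i)}\geq0.
$$
Since $\rho_0/\rho_1=1-b^{-2}$, Bernoulli's inequality gives $\delta_i\leq ib^{-2}\rho_1^i$. Therefore
\begin{align*}
t\,\frac{i-b}{k+i}\,\delta_i&\geq b\delta_i-\frac{b^2\delta_i}i\geq(b-1)\rho_1^i-b\rho_0^i\\
&=b(b-1)\left[(1-\rho_1)\rho_1^{i-1}-(1-\rho_0)\rho_0^{i-1}\right].
\end{align*}
Insert this in (\ref{Delta}) and use the first expression in (\ref{A}). We obtain
$$
\Delta\geq-\frac{Kb(b-1)}t\,\Delta,
$$
and hence $\Delta\geq0$.

The three laws in the statement satisfy $n(\pi_n-\pi_{n-1})=K(t_0-n)\pi_{n-1}$ for all $n\geq1$, where $(K,t_0)$ equals, respectively,
$$
(1,\lambda),\qquad\left(\frac1{1-p},\,(l+1)p\right),\qquad\left(p,\,\frac{(r-1)(1-p)}p\right).
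$$
So they are unimodal and satisfy (\ref{katz}) for $t\geq t_0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor1}]
Since $\pi_0<1$, the function $G$ is continuous and strictly increasing on $[0,1]$. Put $t_\beta:=1/(1-G^{-1}(\beta))>1$. Theorem \ref{thm2} gives $P(S_N<t_\beta)\geq\beta$, so $\mathrm{VaR}_\beta(S_N)\leq t_\beta$. For $1<t<t_\beta$, the summands (\ref{bold}) give $P(S_N<t)=G(1-1/t)<\beta$, so $\mathrm{VaR}_\beta(S_N)\geq t$. Now let $t\uparrow t_\beta$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor2}]
Let $\kappa\geq1-1/r$ and $t:=\kappa E[S_N]=\kappa r(1-p)/p$. If $t\geq1$, Theorem \ref{thm3}(iii) gives
$$
P(S_N\leq t)\geq G\left(1-\frac1t\right)=\left(1+\frac{1-p}{pt}\right)^{-r}=\left(1+\frac1{\kappa r}\right)^{-r}.
$$
If $t<1$, then
$$
P(S_N\leq t)\geq p^r=\left(1+\frac t{\kappa r}\right)^{-r}>\left(1+\frac1{\kappa r}\right)^{-r},
$$
and the first inequality is an equality for $Y_i\equiv1$. Choosing $p$ so that $t\uparrow1$ proves (\ref{NB}).

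Now let $\kappa<1-1/r$, and put $t:=\kappa E[N]+1$. As $p\downarrow0$, $N/t$ converges in law to a gamma variable $T$ with shape $r$ and rate $\kappa r$. Fix $a\in(0,1]$ and, for small $p$, use the summands of Lemma \ref{lem-attain} with $c=at$. By (\ref{explicit}), $h_n(at)-\exp(-(n/t-1+a)^+/a)\to0$ uniformly in $n$. Hence
$$
P(S_N\leq\kappa E[S_N])\leq g(at)\longrightarrow\psi(a):=E\left[e^{-(T-1+a)^+/a}\right].
$$
The right side of (\ref{NB}) is $\psi(1)$. By dominated convergence, the left derivative of $\psi$ at $1$ is
$$
E\left[(T-1)e^{-T}\right]=\psi(1)\left(\frac r{\kappa r+1}-1\right)>0.
$$
So $\psi(a)<\psi(1)$ for some $a<1$, and (\ref{NB}) fails.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor3}]
We use \cite[Theorem 1.1]{AAMM24}: every integer-valued log-concave variable $X$ satisfies $P(X<E[X]+1)\geq1/e$.

A log-concave $N$ is unimodal and has a finite mean. Let $t:=E[N]+1$ and $c\in[1,t]$. Let $\tau$ be a positive integer-valued variable, independent of $N$, with $P(\tau>n)=h_n(c)$ for $n\geq0$. Then $E[\tau]=v_0(c)=t$. By (\ref{explicit}), $\tau\geq k$ and
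$$
P(\tau=k)=1-\frac bc,\qquad P(\tau=k+i)=\frac b{c^2}\rho^{i-1},\quad i\geq1.
$$
This law is log-concave, since the only condition to check is $b\geq(c-b)(c-1)$, and we have $b>c-1$ and $c-b<1$. Log-concavity is preserved by reflection and convolution. So $X:=N-\tau$ is log-concave, with mean $-1$, and
$$
g(c)=P(\tau>N)=P(X<E[X]+1)\geq\frac1e.
$$
Thus $m(t)=\min g\geq1/e$. Finally, for $N\equiv n$, the summands (\ref{bold}) with $t=n+1$ give the probability $(n/(n+1))^n$, which tends to $1/e$.
\end{proof}

\end{document}
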